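\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title{Undecidability of delay-dependent passivity for linear port-Hamiltonian systems with two delays}
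\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how complicated the set of delays can be for which a linear port-Hamiltonian system is passive. Up to a computable homeomorphism, every effectively closed set of binary sequences occurs, already for systems with two delays, one port and rational coefficients that are exponentially stable for all delays. Hence, with no bound on the state dimension, it is undecidable whether such a system is passive for some delays, and there is one that is passive for some pairs of delays but for no computable pair. Passivity is also undecidable at one fixed computable pair of incommensurate delays. Furthermore, there are systems that are passive on a set of positive area, of which any countable family of linear matrix inequalities with polynomial dependence on the delays certifies only a null set.
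\end{abstract}

\section{Introduction}

A main attraction of port-Hamiltonian (pH) modeling is that passivity can be read off from the equations \cite{SJ}. If $J=-J^\top$, $R\ge0$ and $H>0$, then along the solutions of
\[
\dot x(t)=(J-R)Hx(t)+Bu(t),\qquad y(t)=B^\top Hx(t),
\]
the energy $\frac12x^\top Hx$ grows at most at the rate $y^\top u$. For a general linear system without delays, passivity is still decided by a single linear matrix inequality (LMI).

Transport and communication add delayed terms to such models. Following El Haskouki and Gernandt \cite{EG}, we consider
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x(t)&=(J-R)Hx(t)+\sum_{j=1}^qZ_jHx(t-\tau_j)+Bu(t),\\
y(t)&=B^\top Hx(t),
\end{aligned}
\end{equation}
with $J,R,H$ as above, arbitrary real square matrices $Z_j$, and delays $0<\tau_1\le\dots\le\tau_q$. Passivity now depends on $\tau=(\tau_1,\dots,\tau_q)$, and the basic task is to determine the set of delays for which it holds.

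Delay-independent sufficient conditions can be found in \cite{NL,BHU}, and a pH class with more general delay terms in \cite{AFJS}. A delay-dependent LMI for \eqref{eq:sys} is derived in \cite[Theorem~2.3]{EG}. Remark~2.4(b) of that paper proposes to enlarge the certified set of delays by the Bessel--Legendre inequalities of \cite{SG}, and this is carried out in \cite{EG2}. For exponential stability with one delay, Legendre-based LMIs of sufficiently high order are also necessary \cite{BSG}. One may therefore hope that this hierarchy, or some other algorithm, determines the passive delays of \eqref{eq:sys} exactly.

On the other hand, two obstacles are known. Robust stability problems with an unbounded number of delays are NP-hard \cite{TO}. Closest to the present work, Chonev, Ouaknine and Worrell \cite{COW} showed that deciding whether an exponential polynomial with two independent frequencies has a zero would make the approximation types of all real algebraic numbers computable; see \cite{OW} for the discrete-time precursor. Neither result excludes an algorithm.

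Our aim is to show that no exact algorithm exists, even for two delays, one port, rational coefficients and delay-independent exponential stability. For this class, with unrestricted state dimension, we prove the following.
\begin{itemize}
\item Every effectively closed set of binary sequences is computably homeomorphic to the set of passive delays of some system (Theorem~\ref{thm:main}).
\item It is undecidable whether a system is passive for some delays. There is a system that is passive for some pairs of delays, none of which is computable (Corollary~\ref{cor:undec}).
\item There is one computable pair of incommensurate delays at which passivity is undecidable (Theorem~\ref{thm:fixed}).
\item A system can be passive on a set of positive area and yet for no commensurate delays. Every LMI hierarchy with polynomial dependence on the delays then certifies only a null set (Theorem~\ref{thm:fat}).
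\end{itemize}
Proposition~\ref{prop:tame} marks the limits of these phenomena. For delay-independently stable systems with rational coefficients, the delays that give a positive real transfer function form a finite union of points and intervals if $q=1$, and for every $q$ the interior of this set can be certified by an algorithm.

The idea of reading Diophantine approximations off an exponential polynomial comes from \cite{OW,COW}, and that of storing counters as prime exponents from \cite{Minsky,Conway}. Continued fractions were used in \cite{HNP} to encode computations in arithmetic theories with several quantifier alternations. Here only one universally quantified variable, the frequency, is available. The main new step is to force a continued fraction to carry out a computation by conditions that inspect one lattice vector at a time.

Section~\ref{sec:passivity} translates such conditions into passivity of a pH system. Section~\ref{sec:univ} constructs the conditions that simulate a given machine, and Section~\ref{sec:appl} gives further consequences for passivity tests.

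\subsection*{Notation}
We write $x_t(\theta)=x(t+\theta)$ for $\theta\in[-\tau_q,0]$, $\T$ for the unit circle, and $\hat u$ for the Fourier transform of $u$. Furthermore, $z_j=e^{-s\tau_j}$, and $z^k=z_1^{k_1}z_2^{k_2}$, $|k|=k_1+k_2$ for $k\in\N_0^2$. The distance to the empty set is $\infty$. A set of infinite binary sequences is \emph{effectively closed} if it consists of the sequences that have no prefix in a computably enumerable set of words. It is specified by a Turing machine that enumerates these words. A \emph{computable homeomorphism} is a bijection that can be evaluated to arbitrary precision in both directions, given access to approximations of the argument.

\section{Passivity and Diophantine conditions on the delays}\label{sec:passivity}

In this section, we construct pH systems whose passivity expresses prescribed arithmetic properties of $\tau_1/\tau_2$.

\begin{definition}
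The system \eqref{eq:sys} is \emph{passive} for the delays $\tau$ if there is a finite nonnegative function $\mathcal S$ on the continuous histories, with $\mathcal S(0)=0$, such that
\[
\mathcal S(x_{t_1})-\mathcal S(x_{t_0})\le\int_{t_0}^{t_1}y(t)^\top u(t)\dd t,\qquad 0\le t_0\le t_1,
\]
for all continuous initial histories and locally square integrable inputs. The set $\cD$ of these $\tau$ is the \emph{passivity domain}. By $\cP$ we denote the set of $\tau$ for which the transfer function $G$ is positive real.

The system is \emph{admissible} if $q=2$, $u$ and $y$ are scalar, all matrices are rational, and it is exponentially stable for all delays.
\end{definition}

Passivity implies positive realness \cite[Proposition~2.6]{EG}, so $\cD\subseteq\cP$. For an exponentially stable system, $\tau\in\cP$ is equivalent to $G(\ii\omega)+G(\ii\omega)^*\ge0$ for all $\omega>0$. We will always prove passivity by showing $\tau\in\cD$ and disprove it by showing $\tau\notin\cP$. Our theorems therefore also hold if passivity is defined with $C^1$ histories, as in \cite{EG}, or with the zero history only.

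\subsection{Port-Hamiltonian realization}

\begin{lemma}\label{lem:real}
Let $E\ge1$ be an integer and $G=\sum_{k\in\N_0^2}G_k(s)z^k$ a finite sum, where the $G_k\in\Q(s)$ are strictly proper with all poles in the open left half-plane. Assume that
\begin{itemize}
\item[\rm(i)] $\re G_0(\ii\omega)>0$ for all $\omega\in\R$;
\item[\rm(ii)] for $k\ne0$, the denominator of $G_k$ divides that of $G_0$ in lowest terms, and $G_k(s)=O(s^{-E-|k|})$ as $s\to\infty$.
\end{itemize}
Then one can compute an admissible system with transfer function $G$. It is passive for every $\tau$ for which there is $c>0$ with
\begin{equation}\label{eq:lower}
\re G(\ii\omega)\ge c\,\omega^4(1+\omega^2)^{-E-2},\qquad\omega\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Let $(A_0,b_0,C_0)$ be a minimal realization of $G_0$ over $\Q$. Choose a rational $\beta>0$ such that $-\beta$ is not an eigenvalue of $A_0$. By (ii) and observability, there are rational vectors $b_k$ with
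$C_0(sI-A_0)^{-1}b_k=(s+\beta)^{|k|}G_k(s)$ for $k\neq 0$.
Write $z^k=\prod_{l=1}^{|k|}z_{j(k,l)}$, put $w_{k,0}=w$, and consider
\begin{align*}
\dot w(t)&=-\beta w(t)+u(t),\\
\dot w_{k,l}(t)&=-\beta w_{k,l}(t)+w_{k,l-1}(t-\tau_{j(k,l)}),\qquad 1\le l<|k|,\\
\dot\xi(t)&=A_0\xi(t)+b_0u(t)+\sum_{k\ne0}b_kw_{k,|k|-1}(t-\tau_{j(k,|k|)}),\qquad y=C_0\xi.
\end{align*}
This system has transfer function $G$. It is a cascade of stable systems and hence exponentially stable for all delays.

Next we find the pH structure. Let $(A,b,C)$ be the undelayed part of the equations for $(w,\xi)$. It is controllable and realizes $G_0$. In controller form,
\[
(sI-A)^{-1}b=V(s)/\det(sI-A),\qquad V(s)=(1,s,s^2,\dots)^\top .
\]
The even polynomial $P(\omega)=2|\det(\ii\omega I-A)|^2\re G_0(\ii\omega)$ is positive and has rational coefficients. Its degree is $2d$, with $d$ less than the size of $A$. For small $\varepsilon>0$, spectral factorization gives $P(\omega)=\varepsilon\sum_{l=0}^d\omega^{2l}+|r(\ii\omega)|^2$ with a real polynomial $r$. Thus $P(\omega)=V(\ii\omega)^*WV(\ii\omega)$ for a real symmetric $W$ whose leading block of size $d+1$ is positive definite and whose other entries vanish. This identity is a rational linear system for that block, so $W$ can be chosen rational.

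The solution $H$ of $A^\top H+HA=-W$ is rational. It is positive definite because the first coordinate is an observable output in controller form. The stable, strictly proper function $b^\top H(sI-A)^{-1}b$ has the same real part on $\ii\R$ as $G_0$, so it equals $G_0$. Controllability gives $C=b^\top H$. Moreover, the symmetric part of $AH^{-1}$ is $-\frac12H^{-1}WH^{-1}\le0$. The states $w_{k,l}$, $l\ge1$, are coupled to other states only through delayed terms. Extending $H$ by the identity on these states therefore gives the form \eqref{eq:sys}.

Finally, assume \eqref{eq:lower}. Let $y_0$ be the output for a continuous history $\phi$ and $u=0$. By (ii), $C_0A_0^lb_k=0$ for $k\neq0$ and $l\le E-2$. Hence $y_0\in C^E[0,\infty)$, and its derivatives up to order $E$ decay exponentially. Extend $y_0$ to a $C^E$ function on $\R$ that vanishes for $t\le-1$ and satisfies $\int y_0\dd t=\int ty_0\dd t=0$. Then $\hat y_0(\omega)=O(\omega^2)$ at $0$ and $(1+\omega^2)^{E/2}\hat y_0\in L^2$. For $u\in L^2(0,T)$, extended by zero, Parseval's identity yields
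\[
-\int_0^Tyu\dd t=-\frac1{2\pi}\int_\R\Big(|\hat u|^2\re G+\re\big(\hat y_0\overline{\hat u}\big)\Big)\dd\omega
\le\frac1{8\pi}\int_\R\frac{|\hat y_0|^2}{\re G}\dd\omega<\infty .
\]
So the available storage $\mathcal S(\phi)=\sup_{T\ge0,\,u}\big(-\int_0^Tyu\dd t\big)$ of Willems \cite{Willems} is finite and nonnegative, and $\mathcal S(0)=0$. The dissipation inequality follows by concatenating inputs.
\end{proof}

\subsection{From lattice tests to transfer functions}

For $\tau$ in the region $\cR=\{0<\tau_1\le\tau_2,\ 9\le\tau_2\le11\}$, we put
\[
\alpha=\frac{\tau_1}{\tau_2},\qquad\kappa=\frac{\pi^2}{\tau_2},\qquad Q(v)=n(m-n\alpha)\quad\text{for }v=(n,m)\in\Z^2.
\]
By an \emph{ellipse} we mean a set $\cE=\{\tau:\varrho(\tau)\ge0\}\subset\cR$, where $\varrho(\tau)=1-\sum_{j=1}^2(\tau_j-\mu_j)^2/r_j^2$ with rational $\mu_j$ and $r_j$.

\begin{definition}
A \emph{test} of modulus $L\ge1$ assigns to each $v\in\Z^2$ a \emph{forbidden set} $F(v)$, which is a finite, possibly empty, union of compact intervals with rational endpoints. Single points are allowed. We require that $F(v)$ depends only on $v\bmod L$, and that $F(\mu v)=F(v)$ for all integers $\mu$ coprime to $L$.
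\end{definition}

\begin{proposition}\label{prop:transfer}
For every test one can compute an integer $n_*$ with the following property. For every integer $\bar n\ge n_*$ and every ellipse $\cE$, one can compute an admissible system such that:
\begin{itemize}
\item[\rm(a)] if $\tau\in\cP$, then $\tau\in\cE$ and $\kappa Q(v)\notin F(v)$ for all $v=(n,m)$ with $|n|\ge10\bar n$;
\item[\rm(b)] if $\tau\in\cE$ and $\dist(\kappa Q(v),F(v))\ge n^{-1/4}$ for all $v=(n,m)$ with $n\ge\bar n$, then $\tau\in\cD$.
\end{itemize}
\end{proposition}

\begin{proof}
Functions of $(s,z)$ are evaluated at $s=\ii\omega$, $z_j=e^{-\ii\omega\tau_j}$, and the index $0$ denotes the part without delays. All constants below can be computed from the coefficients of the functions involved. In Steps~1 and~2 they depend only on the test and are uniform in $\tau\in\cR$.

Call $n\geq 1$ \emph{bad} if $\kappa Q(v)\in F(v)$ for some $v=(n,m)$. Call it \emph{good} if $\dist(\kappa Q(v),F(v))\ge n^{-1/4}$ for all $v=(n,m)$.

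\emph{Step 1: Sampling.} Let $P_v(t)$ be the product of $(t-a)(t-b)$ over the components $[a,b]$ of $F(v)$, multiplied by a power of $t^2+1$ so that all $P_v$ have the same positive degree. Then $P_v\le0$ on $F(v)$, and $P_v(t)\ge c\min\{1,\dist(t,F(v))\}^2$ elsewhere, with some $c>0$. For $m\in\frac12+\Z$, let $P_{(n,m)}$ be the power of $t^2+1$ of that degree.

Write $\zeta^a=e^{-2\pi\ii a/L}$. Each coefficient of $P_{(n,m)}$ is a rational-valued function on the finite group $\{(\zeta^m,\zeta^n):m\in\frac12\Z,\ n\in\Z\}$. It is invariant under taking $\mu$th powers for $\mu$ coprime to $2L$. Its discrete Fourier coefficients are therefore fixed by the Galois group of $\Q(\zeta^{1/2})$, so they are rational. Hence there is a monic polynomial $P(z;t)$ in $t$, whose coefficients are rational combinations of functions $\re(z_1^az_2^b)$, such that
\[
P(\zeta^m,\zeta^n;t)=P_{(n,m)}(t).
\]
Choose $T$ such that $P(z;t)\ge1$ for $z\in\T^2$ and $|t|\ge T$. Put
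\[
t(\omega)=-\tfrac L4\re(sz_1^L),\qquad g(\omega)=P(z;t(\omega)),\qquad\omega_n=\frac{2\pi n}{L\tau_2}.
\]
At $\omega_n$ we have $z=(\zeta^{n\alpha},\zeta^n)$ and $t(\omega_n)=-\frac{\kappa n}{2\pi}\sin(2\pi n\alpha)$. Consequently, if $m-n\alpha=O(1/n)$, then
\[
g(\omega_n)=P_{(n,m)}(\kappa Q(n,m))+O(1/n)\quad\text{for }m\in\Z,
\]
and $g(\omega_n)\ge1-O(1/n)$ for $m\in\frac12+\Z$.

For bad $n$, the offending $m$ satisfies $m-n\alpha=O(1/n)$, so $g(\omega_n)\le O(1/n)$. For good $n$, either $|t(\omega_n)|\ge T$, or $m-n\alpha=O(1/n)$ for some $m\in\frac12\Z$. In both cases $g(\omega_n)\ge c'n^{-1/2}$ for large $n$, with some $c'>0$. Thus, for all large $n$, the function $\omega^2g^3-2$ is at most $-1$ at $\omega_n$ if $n$ is bad, and at least $1$ if $n$ is good.

\emph{Step 2: High frequencies.} The function $\omega^2g^3-2$ is a rational combination of terms $\re(s^lz_1^az_2^b)$. By conjugation we may assume $a\ge0$. Since $z_2^L=1$ at all $\omega_n$, reducing $b$ modulo $L$ gives a polynomial $\varphi\in\Q[s,z_1,z_2]$ with $\re\varphi=\omega^2g^3-2$ at all $\omega_n$. Let $d>2\deg_s\varphi$ be a multiple of $4$, and set
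\[
\Phi=\varphi+s^d(1-z_2^L).
\]
For large $\omega$, the derivative of $\re\varphi$ on $[\omega-1,\omega+1]$ is bounded by $\omega^{d/2}$. If the sample $\omega_n$ nearest to $\omega$ is at distance $h$, then $h<1$ and $1-\cos(L\tau_2\omega)\ge h^2$. If this $n$ is good, we obtain
\[
\re\Phi\ge1-\omega^{d/2}h+\omega^dh^2\ge\tfrac34 .
\]
Also $\re\Phi_0\ge1$ for large $\omega$. Take an even $E\ge d+\deg_z\Phi$, where $\deg_z$ is the total degree in $z$, and put
\[
\psi(s)=s^{-2E}\big(1-(1+s)^{-d-1}\big)^{2E+4}.
\]
The only pole of $\psi$ is $-1$. We have $\psi=O(s^4)$ at $0$ and $\omega^{2E}\psi\Phi=\Phi+O(1/\omega)$ at infinity, and likewise for $\Phi_0$. Hence there is $n_*\ge L$ such that for every $\bar n\ge n_*$:
\begin{itemize}
\item[(H1)] $\omega^{2E}\re(\psi\Phi)\le-\frac34$ at $\omega_n$ for every bad $n\ge\bar n$;
\item[(H2)] $\omega^{2E}\re(\psi\Phi)\ge\frac12$ for $\omega\ge\omega_{\bar n}$, if all $n\ge\bar n$ are good;
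\item[(H3)] $\omega^{2E}\re(\psi\Phi_0)\ge\frac12$ for $\omega\ge\omega_{\bar n}$.
\end{itemize}

\emph{Step 3: Low frequencies.} Now fix $\bar n$ and $\cE$, and let $\Omega=2\bar n/L\ge2$. Then $\omega_{\bar n}\le\Omega/2$ and $\omega_{10\bar n}\ge2\Omega$ on $\cR$. Up to $O(\omega^4)$, the real parts of $-s^2$, $sz_j$ and $2(1-z_j)$ are $\omega^2$, $\omega^2\tau_j$ and $\omega^2\tau_j^2$. A rational combination $\gamma$ of these polynomials therefore satisfies
\[
\re\gamma=\varrho(\tau)\omega^2+O(\omega^4)\qquad(\omega\to0).
\]
The real part of $3-4z_2+z_2^2$ is $2(1-\cos\omega\tau_2)^2=O(\omega^4)$. By adding a multiple of this polynomial we also achieve $\gamma_0(0)>0$ and $\gamma_0(-1)>0$.

Let $\chi(s)=1-(1-(1+s)^{-\rho})^4$, where the integer $\rho\ge2E+2$ is so large that $4\rho$ exceeds the pole order of $\psi$. Then $\chi=1+O(s^4)$ at $0$ and $\chi=O(s^{-\rho})$ at infinity. Choose a rational $\varepsilon>0$ such that $|\varepsilon\chi\gamma|\le\frac14\omega^{-2E}$ for $\omega\ge\Omega/2$ and $|z_1|,|z_2|\le1$. Put $G^\flat=\psi\Phi+\varepsilon\chi\gamma$. Since $\varrho\ge0$ on $\cE$ and $G_0^\flat(0)>0$, there is $C$ such that
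\[
\re G^\flat\ge-C\omega^4,\qquad\re G^\flat_0>-C\omega^4\qquad(0\le\omega\le\Omega/2,\ \tau\in\cE).
\]

For an integer $D\ge3$, let $G^\sharp\in\Q(s)$ be twice the principal part at $-\Omega$ of the even function $s^4\big(2\Omega^2/(\Omega^2-s^2)\big)^D$. Then
\[
\re G^\sharp(\ii\omega)=\omega^4\Big(\frac{2\Omega^2}{\Omega^2+\omega^2}\Big)^D\ge0.
\]
Choose $D$ so large that this is at least $(C+1)\omega^4$ on $[0,\Omega/2]$ and at most $\frac14\omega^{-2E}$ on $[2\Omega,\infty)$.

\emph{Step 4: The system.} Let $G=G^\flat+G^\sharp$. Condition (i) of Lemma~\ref{lem:real} follows from (H3) and Step~3. The function $G_0$ has a pole of order $4\rho$ at $-1$. The other $G_k$ have no pole except $-1$, and its order is at most $4\rho$. Together with the choice of $E$ and $\rho$, this gives condition (ii). We take the system provided by the lemma.

For every pair of delays, $\re G=\varepsilon\varrho(\tau)\omega^2+O(\omega^4)$, so $\cP\subseteq\cE$. At a bad $n\ge10\bar n$, (H1) gives $\omega_n^{2E}\re G(\ii\omega_n)\le-\frac34+\frac14+\frac14<0$. Since $Q$ and $F$ are even in $v$, this proves (a). Under the assumptions of (b), we have $\re G\ge\omega^4$ on $[0,\Omega/2]$, and (H2) gives $\re G\ge\frac14\omega^{-2E}$ on $[\Omega/2,\infty)$. Thus \eqref{eq:lower} holds and $\tau\in\cD$.
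\end{proof}

\section{Universality of passivity domains}\label{sec:univ}

In this section, we design a test that forces the continued fraction of $\alpha$ to be the record of an infinite computation. Every second partial quotient stores the counters of a machine, and the residues of the convergents indicate which counters are zero.

\subsection{Continued fractions}

For irrational $\alpha=[0;a_1,a_2,\dots]$, define $v_k=(n_k,m_k)$ by
\[
v_{-1}=(0,1),\qquad v_0=(1,0),\qquad v_{k+1}=a_{k+1}v_k+v_{k-1}.
\]
We use the following classical facts \cite[Chapters~X and~XI]{HW}. The number $\delta_k=m_k-n_k\alpha$ has sign $(-1)^{k-1}$, and $\det(v_{k-1},v_k)=(-1)^{k-1}$. Hence $n_k|\delta_{k-1}|+n_{k-1}|\delta_k|=1$. Moreover, for $k\geq1$,
\begin{equation}\label{eq:cf}
\frac1{a_{k+1}+2}<|Q(v_k)|<\frac1{a_{k+1}},\qquad\min\{|Q(v_k)|,|Q(v_{k+1})|\}<\frac12,
\end{equation}
and
\[
x_k:=\frac{n_{k-1}}{n_k}=[0;a_k,\dots,a_1],\qquad y_k:=\frac{|\delta_k|}{|\delta_{k-1}|}=[0;a_{k+1},a_{k+2},\dots].
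\]

\begin{lemma}\label{lem:cf}
Every $v=(n,m)$ with $n\ge1$ can be written as $v=\beta v_{k-1}+\gamma v_k$ with $k\ge0$ and integers $\beta,\gamma$ such that $|\beta\gamma|\le4|Q(v)|$. For all $k\ge1$ and all integers $\beta,\gamma$,
\begin{equation}\label{eq:Q}
(-1)^kQ(\beta v_{k-1}+\gamma v_k)=\beta\gamma+\frac{\beta^2x_k-\gamma^2y_k-2\beta\gamma x_ky_k}{1+x_ky_k}.
\end{equation}
The last fraction has modulus at most $(|\beta|+|\gamma|)^2/\min\{a_k,a_{k+1}\}$.
\end{lemma}

\begin{proof}
Let $\delta=m-n\alpha$. The ratios $n_k/|\delta_k|$ increase from $0$ to $\infty$, so there is $k\ge0$ with $n_{k-1}/|\delta_{k-1}|\le n/|\delta|\le n_k/|\delta_k|$. Then
\[
|\beta|=|n\delta_k-n_k\delta|\le2n_k|\delta|,\qquad|\gamma|=|n\delta_{k-1}-n_{k-1}\delta|\le2n|\delta_{k-1}|.
\]
The first claim follows from $n_k|\delta_{k-1}|\le1$. The left-hand side of \eqref{eq:Q} equals $(\gamma+\beta x_k)(\beta-\gamma y_k)/(1+x_ky_k)$, which gives the remaining claims.
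\end{proof}

For $j\ge0$ we write $e_j=v_{2j}$, $f_j=v_{2j+1}$, $c_j=a_{2j+2}$ and $h_j=a_{2j+3}$. Thus
\[
\alpha=[0;a_1,c_0,h_0,c_1,h_1,\dots],\qquad e_{j+1}=e_j+c_jf_j,\qquad f_{j+1}=f_j+h_je_{j+1}.
\]
The $h_j$ will be larger than their neighbors. Accordingly, we call $k=2j+2$ the $j$th \emph{ascent} and $k=2j+3$ the $j$th \emph{descent}. At these indices we use the following notation, where $\lambda\in\Z$:
\[
\begin{array}{l|ccccc}
&c&h&\tilde c&\tilde h&w(\lambda)\\\hline
\text{ascent}&c_j&h_j&1/x_k&1/y_k&f_j+\lambda e_{j+1}\\
\text{descent}&c_{j+1}&h_j&1/y_k&1/x_k&f_{j+1}-\lambda e_{j+1}
\end{array}
\]
In both cases \eqref{eq:Q} becomes
\begin{equation}\label{eq:key}
Q(w(\lambda))=\lambda+\frac{\tilde h-\lambda^2\tilde c-2\lambda}{1+\tilde c\tilde h}.
\end{equation}
For $\lambda>0$, the two conditions $Q(w(\lambda))<\lambda$ and $Q(w(-\lambda))>-\lambda$ therefore say that $|\tilde h-\lambda^2\tilde c|<2\lambda$. This is how a test with fixed thresholds can multiply arbitrarily large integers with bounded error.

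\subsection{Encoding of counter machines}

A \emph{machine} with $r\ge1$ counters is given by an initial vector $\nu^0\in\N_0^r$, a set of \emph{rejecting} elements of $\{0,1\}^{r+1}$, and a map $\Delta:\{0,1\}^{r+1}\to\{-1,0,1\}^r$. We call $\sigma=(\sigma_0,\dots,\sigma_r)\in\{0,1\}^{r+1}$ a \emph{reading}, and for $1\le l\le r$ we require $\Delta_l(\sigma)\ge0$ if $\sigma_l=1$. A \emph{stream} is a binary sequence $\xi=(\xi_j)_{j\ge0}$ with $\xi_0=0$. It determines a run by
\[
\sigma^j_0=\xi_j,\qquad\sigma_l^j=1\iff\nu_l^j=0\quad(1\le l\le r),\qquad\nu^{j+1}=\nu^j+\Delta(\sigma^j).
\]
The stream is \emph{accepted} if no $\sigma^j$ is rejecting.

Fix a machine and distinct primes $p_0,\dots,p_r\ge5$, and let $M=p_0\cdots p_r\ge35$. We adopt the conventions $\nu_0=1$ and $\Delta_0=0$. A positive integer $c$ \emph{encodes} $\nu$ if
\[
c\equiv p_l^{2\nu_l}\pmod{p_l^{2\nu_l+2}},\qquad0\le l\le r.
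\]
Modulo $p_l^2$, such a $c$ is $1$ if $\nu_l=0$, and $0$ otherwise. For each reading $\sigma$, use the Chinese remainder theorem to choose an odd $g(\sigma)\ge M^3$ with
$g(\sigma)\prod_{l'\ne l}p_{l'}^{\Delta_{l'}(\sigma)}\equiv1\pmod{p_l^2}$ for all $l$. Put
\[
\lambda(\sigma)=M^2g(\sigma)\prod_lp_l^{\Delta_l(\sigma)},\qquad\Lambda=\max_\sigma\lambda(\sigma),\qquad\eta=\frac1{100\Lambda^2}.
\]
Each $\lambda(\sigma)$ is an odd multiple of $M$ and is at least $M^4$. Choose $N\ge10^5\Lambda^4$ coprime to $M$ and divisible by $4$ and by all $g(\sigma)$. If $c$ is a multiple of $N$ that encodes $\nu$, and $\nu+\Delta(\sigma)\ge0$, then $\lambda(\sigma)^2c/M^4$ is a multiple of $N$ that encodes $\nu+\Delta(\sigma)$.

To store readings, we identify $(n,m)$ with $n+m\ii\in\Z[\ii]$. The letter $\iota$ always denotes one of the units $\pm1,\pm\ii$. For $s\in\Z$, we say that $v$ has \emph{type $s$ modulo $P$} if $v\equiv\mu\iota(s+\ii)\pmod P$ for some $\iota$ and some integer $\mu$ coprime to $P$. Comparing coordinates shows that
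\begin{equation}\label{eq:type}
s'+\ii\text{ has type }s\text{ modulo }P\iff s'\equiv s\ \text{ or }\ ss'\equiv-1\pmod P.
\end{equation}
In particular, the types $-1$ and $-2$ exclude each other modulo each $p_l$. We call $v$ \emph{readable}, with reading $\sigma$, if it has type $\sigma_l-2$ modulo $p_l$ for $0\le l\le r$. Both coordinates of a readable vector are coprime to $M$.

\begin{lemma}\label{lem:types}
Let $p\ge5$ be prime, and let $e\equiv\iota$ and $f\equiv\iota(s+\ii)$ modulo $p^2$.
\begin{itemize}
\item[\rm(i)] Suppose that $f$ has type $-1$ or $-2$ modulo $p$. Then $f+e$ has type $0$ or $-1$ modulo $p^2$ if and only if $s\equiv-1$ or $s\equiv-2$ modulo $p^2$.
\item[\rm(ii)] Let $s\in\{-1,-2\}$, let $c\equiv0$ or $1$ modulo $p^2$, and put $e'=e+cf$. Then $f+e'$ has type $-1$ or $2$ modulo $p^2$ if and only if $c\equiv s+2$. In that case, and also whenever $c\equiv0$, we have $e'\equiv\iota$ or $e'\equiv\ii\iota$ modulo $p^2$.
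\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:type}, the condition on $f+e$ in (i) means $s\equiv0,-1$ or $-2$. The assumption on $f$ excludes $s\equiv0$. In (ii), the cases $(c,s)=(0,-2),(1,-1),(0,-1),(1,-2)$ give
\[
\iota^{-1}(f+e')\equiv-1+\ii,\qquad\ii(2+\ii),\qquad\ii,\qquad2\big(-\tfrac32+\ii\big),
\]
respectively. The numbers $0$ and $-\frac32$ differ from $\pm1$, $2$ and $-\frac12$ modulo $p^2$, so exactly the first two vectors have type $-1$ or $2$. Finally, $e'\equiv\iota$ if $c\equiv0$, and $e'\equiv\ii\iota$ in the case $(1,-1)$.
\end{proof}

We now associate a number $\alpha(\xi)$ with every stream $\xi$. Its continued fraction will have the following property for all $j\geq0$.
\begin{itemize}
\item[$(\mathrm I_j)$] The integer $c_j$ is a multiple of $N$ and encodes $\nu^j$. For each $0\le l\le r$ there is $\iota$ with $e_j\equiv\iota$ and $f_j\equiv\iota(\sigma_l^j-2+\ii)$ modulo $p_l^2$.
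\end{itemize}
Fix a multiple $c_0$ of $N$ that encodes $\nu^0$. Let $a_1$ be a large multiple of $4$, specified in \eqref{eq:a1} below, with $a_1\equiv\sigma_l^0-2\pmod{p_l^2}$ for all $l$. These numbers do not depend on $\xi$, and they give $(\mathrm I_0)$.

Assume $(\mathrm I_j)$. By Lemma~\ref{lem:types}(ii), $e_{j+1}\equiv\iota$ modulo $p_l^2$ for some $\iota$ depending on $l$. Since $\det(e_{j+1},f_j)=1$, we have $f_j\equiv\iota(s+\ii)$ for some $s$, and then $f_{j+1}\equiv\iota(s+h_j+\ii)$. Thus exactly one residue of $h_j$ modulo $M^2$ gives the congruences in $(\mathrm I_{j+1})$. As $M$ is odd, the multiples of $4$ in $[-2M^2+2,2M^2-2]$ form a complete residue system modulo $M^2$. Hence there is a unique choice
\begin{equation}\label{eq:rec}
c_{j+1}=\frac{\lambda(\sigma^j)^2}{M^4}\,c_j,\qquad h_j=M^4c_{j+1}+d_j,\qquad4\mid d_j,\quad|d_j|\le2M^2-2,
\end{equation}
for which $(\mathrm I_{j+1})$ holds. This defines $\alpha(\xi)$.

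\subsection{A test that enforces the computation}

We use the odd integers $\lambda\in\{\pm1,\pm M^2,M^3\}\cup\{\pm\lambda(\sigma):\sigma\in\{0,1\}^{r+1}\}$. All their prime factors divide $MN$, and those other than $\pm1$ are multiples of $M$. For such a $\lambda$, call $v=(n,m)$ an \emph{ascending $\lambda$-probe} if $\gcd(m,N)=1$, if $nm\equiv\lambda\pmod4$, and if, in the case $|\lambda|>1$, $v$ is readable. A \emph{descending $\lambda$-probe} is defined in the same way with $nm\equiv-\lambda\pmod4$.

Let $F(v)$ be the union of the intervals forbidden by the following rules.
\begin{itemize}
\item[(R1)] If $N\nmid m$, forbid $[\eta-1,0]$. If $4\nmid n$, or if modulo some $p_l$ the vector $v$ is nonzero and has neither type $-1$ nor type $-2$, forbid $[0,1-\eta]$.
\item[(R2)] If $v$ is a descending $(-1)$-probe that has neither type $0$ nor type $-1$ modulo $p_l^2$ for some $l\ge0$, forbid $[-\frac54,-\frac34]$.
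\item[(R3)] If $v$ is an ascending $1$-probe that has neither type $-1$ nor type $2$ modulo $p_l^2$ for some $l\ge1$, forbid $[\frac34,\frac54]$.
\item[(R4)] If $v$ is an ascending $\lambda$-probe with reading $\sigma$ and $|\lambda|=\lambda(\sigma)$, or a descending $\lambda$-probe with $|\lambda|=M^2$, forbid $[\lambda,\lambda+\frac14]$ for $\lambda>0$ and $[\lambda-\frac14,\lambda]$ for $\lambda<0$.
\item[(R5)] If $v$ is an ascending $M^3$-probe, forbid $[M^3-\frac14,M^3]$. If its reading is rejecting, also forbid $[M^3,M^3+\frac14]$.
\end{itemize}
This is a test of modulus $L=NM^2$, and it does not depend on $a_1$. With $n_*$ from Proposition~\ref{prop:transfer}, we fix
\begin{equation}\label{eq:a1}
a_1\ge\max\{n_*,\ 625\,(2\Lambda^2)^{72}c_0^8\},\qquad\bar n=16\Lambda a_1.
\end{equation}

Consider the open set of all $\tau$ with $|\kappa-1|<\eta$ and $\alpha=1/(a_1+1/(c_0+y))$ for some $0<y<1$. Since $2\le h_0\le2\Lambda^2c_0$, all points
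\[
\tau(\xi)=(\pi^2\alpha(\xi),\pi^2)
\]
lie on its compact segment $\kappa=1$, $(2\Lambda^2c_0+1)^{-1}\le y\le\frac12$. We fix a thin ellipse $\cE$ that contains this segment and is contained in the open set.

\begin{lemma}\label{lem:nec}
Let $\tau\in\cE$, and let $\kappa Q(v)\notin F(v)$ whenever $|n|\ge10\bar n$. Then $\tau=\tau(\xi)$ for an accepted stream $\xi$.
\end{lemma}

\begin{proof}
\emph{Step 1: Congruences.} If $\alpha$ were rational, a large odd multiple of a primitive vector with $Q(v)=0$ would violate (R1), since its coordinates are not both even. So $\alpha$ is irrational, and its expansion begins with $a_1,c_0$. Note that $n_2/2\ge a_1N/2\ge10\bar n$.

Call $v_k$ \emph{aligned} if $k$ is even and $N\mid m_k$, or if $k$ is odd and $4\mid n_k$. The vectors $v_0,v_1,v_2$ are aligned. By (R1), so is every later $v_k$ with $|Q(v_k)|<\frac12$. Suppose that $v_k$ is the first vector that is not aligned. Then \eqref{eq:cf} shows that $a_{k+1}=1$ and that $v_{k+1}$ is aligned. But then $4$ divides $\det(v_{k-1},v_{k+1})=\pm a_{k+1}$, a contradiction. Thus all $v_k$ are aligned, and the same determinant gives $N\mid c_j$ and $4\mid h_j$. Consequently,
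\begin{equation}\label{eq:cong}
e_j\equiv(1,0)\pmod N,\qquad f_j\equiv(0,1)\pmod4,\qquad m_{2j+1}\equiv1\pmod N.
\end{equation}
The vector $f_0$ is readable by construction. For $j\ge1$, the vector $f_j$ is primitive and $0<Q(f_j)<1/N$, so it is readable by (R1). Denote the reading of $f_j$ by $\hat\sigma^j$. For each $\lambda$ used in the test, it follows that $w(\lambda)$ is an ascending $\lambda$-probe at ascents and a descending $\lambda$-probe at descents. If $|\lambda|>1$, its reading at the $j$th ascent is $\hat\sigma^j$.

\emph{Step 2: Size of the partial quotients.} At an ascent, $w(1)$ has an odd first coordinate larger than $n_2$, and $Q(w(1))>0$. By (R1) and \eqref{eq:key},
\[
1-2\eta\le\frac{1-\eta}{1+\eta}<Q(w(1))<1+\eta-\frac1{\tilde h+1}.
\]
Hence $h_j>\frac1{3\eta}-2\ge25\Lambda^2$, so all partial quotients are at least $25\Lambda^2$. For $1\le|\lambda|\le\Lambda$, the first coordinate of $w(\lambda)$ therefore has modulus at least $n_2/2$, so the rules apply to it. Lemma~\ref{lem:cf} gives
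\[
|\kappa Q(w(\lambda))-\lambda|\le\tfrac4{25}+\eta(\Lambda+1)<\tfrac14 .
\]
Moreover, $\tilde c-c$ and $\tilde h-h$ lie in $[0,1/(25\Lambda^2)]$, which implies
\begin{equation}\label{eq:round}
\big|(\tilde h-\lambda^2\tilde c)-(h-\lambda^2c)\big|<1.
\end{equation}

\emph{Step 3: Exact multiplication.} Write $1/\kappa=1+\theta$. By (R4) and \eqref{eq:key},
\begin{equation}\label{eq:window}
|\tilde h-\lambda^2\tilde c|<2\lambda+\lambda\theta(1+\tilde c\tilde h),
\end{equation}
where $\lambda=\lambda(\hat\sigma^j)$ at the $j$th ascent and $\lambda=M^2$ at every descent.

Suppose that $\theta>0$. At the $j$th ascent, (R5) gives $\tilde h-M^6\tilde c>M^3\theta\tilde c\tilde h$. Hence $h_j\ge M^6c_j$ and $\theta<1/(M^3c_j)$. Dividing \eqref{eq:window} at the $j$th descent by $\tilde c\tilde h$, we find
\[
\frac1{c_{j+1}+1}<\frac{2M^4}{h_j}+2M^2\theta\le\Big(\frac2{M^2}+\frac2M\Big)\frac1{c_j}<\frac1{3c_j}.
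\]
Thus $c_j\to\infty$, which contradicts $0<\theta<1/(M^3c_j)$.

So $\theta\le0$. Now \eqref{eq:round} and \eqref{eq:window} give
\[
|h_j-\lambda(\hat\sigma^j)^2c_j|\le2\Lambda,\qquad|h_j-M^4c_{j+1}|\le2M^2.
\]
The integers $\lambda(\hat\sigma^j)^2c_j$ and $M^4c_{j+1}$ are multiples of $N$ and differ by at most $4\Lambda<N$. They are therefore equal. Since $2M^2\equiv2\pmod4$, we obtain \eqref{eq:rec} with $\hat\sigma^j$ in place of $\sigma^j$. In particular, $c_j\to\infty$. The right-hand side of \eqref{eq:window} must remain positive, so $\theta=0$ and $\tau_2=\pi^2$.

\emph{Step 4: The readings are correct.} Define the stream $\xi$ by $\xi_j=\hat\sigma_0^j$, and let $\nu^j,\sigma^j$ be its run. We prove $(\mathrm I_j)$ for $\alpha$ by induction. It holds for $j=0$.

Assume $(\mathrm I_j)$. Then $\hat\sigma^j=\sigma^j$, so $c_{j+1}$ encodes $\nu^{j+1}$ by Step~3. Fix $l$ and work modulo $p_l^2$. By Lemma~\ref{lem:types}(ii), $e_{j+1}\equiv\iota$ for some $\iota$. Since $\det(e_{j+1},f_{j+1})=1$, we have $f_{j+1}\equiv\iota(s+\ii)$ for some $s$. Rule (R2) at the $j$th descent and Lemma~\ref{lem:types}(i) give $s\equiv\hat\sigma_l^{j+1}-2$. For $l\ge1$, rule (R3) at the next ascent and Lemma~\ref{lem:types}(ii) give $c_{j+1}\equiv\hat\sigma_l^{j+1}$. This means $\hat\sigma_l^{j+1}=\sigma_l^{j+1}$. For $l=0$, this equality is the definition of $\xi$. Hence $(\mathrm I_{j+1})$ holds.

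By the uniqueness in \eqref{eq:rec}, $\alpha=\alpha(\xi)$. By (R5), no $\sigma^j$ is rejecting.
\end{proof}

For the converse we must check all lattice vectors, not only those for which the rules were designed.

\begin{lemma}\label{lem:suf}
If $\xi$ is accepted and $\alpha=\alpha(\xi)$, then $\dist(Q(v),F(v))\ge n^{-1/4}$ for all $v=(n,m)$ with $n\ge\bar n$.
\end{lemma}

\begin{proof}
All partial quotients are at least $N$, and \eqref{eq:cong} and \eqref{eq:round} hold. From $a_2$ on, consecutive partial quotients differ by a factor of at most $2\Lambda^2$. Therefore $n_k\ge a_1\cdots a_k$ and \eqref{eq:a1} imply
\begin{equation}\label{eq:growth}
n_k^{1/4}\ge5a_{k+1}a_{k+2},\qquad k\ge1.
\end{equation}
Indeed, for $k\ge9$ each of the eight factors $a_{k-7},\dots,a_k$ is at least $(2\Lambda^2)^{-9}\max\{a_{k+1},a_{k+2}\}$. For $k\le8$, this maximum is at most $(2\Lambda^2)^8c_0$.

If $|Q(v)|>2\Lambda$, then the distance is at least $1$. Otherwise, Lemma~\ref{lem:cf} gives $v=\beta v_{k-1}+\gamma v_k$ with $|\beta\gamma|\le8\Lambda$.

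Suppose first that $\beta\gamma=0$, so that $v$ is a multiple of some $v_{k'}$ with $k'\geq 0$. Then $nm$ is even and $v$ is not a probe. If $k'$ is even, then $Q(v)<0$ and $F(v)\subseteq[0,1-\eta]$. If $k'$ is odd, then $Q(v)>0$ and $F(v)\subseteq[\eta-1,0]$. In both cases the distance is at least $|Q(v)|$. For $k'\ge1$, this is at least $n^{-1/4}$ by \eqref{eq:cf} and \eqref{eq:growth}. For $k'=0$, it equals $n^2\alpha\ge1$.

Now let $\beta\gamma\ne0$. Then $k\ge2$, since otherwise $n\le8\Lambda(1+a_1)<\bar n$. Also $n\ge n_k-8\Lambda n_{k-1}\ge n_{k-1}$. By \eqref{eq:growth}, it suffices to show that the distance is at least $1/(5a_ka_{k+1})$.

By Lemma~\ref{lem:cf}, $Q(v)$ is within $81\Lambda^2/N\le\eta/2$ of the nonzero integer $\lambda=(-1)^k\beta\gamma$. Its distance from the intervals in (R1), and from all intervals forbidden for $\lambda'$-probes with $\lambda'\ne\lambda$, is thus at least $\eta/2\geq1/N$. It remains to consider the intervals forbidden for $\lambda$-probes, assuming that $v$ is one.

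One of $v_{k-1},v_k$ is a vector $e_j$, and we let $\mu\in\{\beta,\gamma\}$ be the coefficient of the other. Then $\mu\mid\lambda$. By \eqref{eq:cong}, $m\equiv\mu\pmod N$, so $\mu$ is coprime to $N$. If $|\lambda|>1$, then $\mu$ is also coprime to $M$. Otherwise $v$ would be a multiple of $e_j$ modulo some $p_l$, so it would have a coordinate divisible by $p_l$ and would not be readable. As all prime factors of $\lambda$ divide $MN$, we get $\mu=\pm1$, that is, $v=\pm w(\lambda)$. By the congruence modulo $4$, the probe $v$ is ascending exactly when $k$ is an ascent.

By $(\mathrm I_j)$ and Lemma~\ref{lem:types}, rules (R2) and (R3) forbid nothing for this $\lambda$-probe. The second part of (R5) forbids nothing because $\xi$ is accepted. If (R4) applies, then \eqref{eq:rec} and \eqref{eq:round} give $|\tilde h-\lambda^2\tilde c|\le2M^2-1\le2|\lambda|-1$. If (R5) applies, then $\lambda(\sigma)\ge M^4$ gives $\tilde h-M^6\tilde c-2M^3\ge1$. In both cases, \eqref{eq:key} places $Q(v)$ on the permitted side of $\lambda$, at distance at least $1/(1+\tilde c\tilde h)\ge1/(5a_ka_{k+1})$.
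\end{proof}

\subsection{Universality and undecidability}

\begin{theorem}\label{thm:main}
Given an effectively closed set $K$ of binary sequences, one can compute an admissible pH system \eqref{eq:sys} for which $\cD=\cP$ and this set is computably homeomorphic to $K$.
\end{theorem}

\begin{proof}
Consider the Turing machine that alternately reads one more bit of a binary sequence and performs one more step of the enumeration defining $K$. It halts as soon as an enumerated word is a prefix of the bits read. So it runs forever, and then reads all bits, exactly on $K$.

By Minsky's simulation \cite{Minsky}, this Turing machine can be converted effectively into a finite program that increments, decrements and tests counters, and that branches on the next bit at its reading instructions. We may assume that the first instruction does not read. Add one counter for each instruction, equal to $1$ when that instruction is the current one and to $0$ otherwise. Declare a reading rejecting if its instruction halts, or if its instruction does not read and $\sigma_0=1$. Readings that indicate no unique instruction do not occur; for them and for the halting instruction set $\Delta=0$.

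We obtain a machine in our sense. Its accepted streams are the elements of $K$, padded with zeros at the non-reading steps. This padding is a computable homeomorphism.

Apply Proposition~\ref{prop:transfer} to the test (R1)--(R5) of this machine, with $\bar n$ and $\cE$ as above. Lemmas~\ref{lem:suf} and~\ref{lem:nec} give
\[
\{\tau(\xi):\xi\text{ accepted}\}\subseteq\cD\subseteq\cP\subseteq\{\tau(\xi):\xi\text{ accepted}\}.
\]
The map $\xi\mapsto\tau(\xi)$ is computable by \eqref{eq:rec}. Conversely, approximations of $\tau(\xi)$ determine the partial quotients of the irrational number $\alpha(\xi)$. These determine the readings of the $f_j$, and hence $\xi$.
\end{proof}

\begin{corollary}\label{cor:undec}
\begin{itemize}
\item[\rm(a)] No algorithm decides whether a given admissible system is passive for some delays.
\item[\rm(b)] There is an admissible system whose passivity domain is nonempty but contains no pair of computable real numbers.
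\end{itemize}
\end{corollary}

\begin{proof}
For (a), enumerate the empty word if and when a given Turing machine halts. Then $K$ is nonempty exactly if the machine does not halt. For (b), take two disjoint computably enumerable sets that no computable set separates. The indicator sequences of the separating sets form a nonempty effectively closed set without computable elements; see \cite{JS}.
\end{proof}

\section{Applications}\label{sec:appl}

In this section, we turn to the two tasks for which the LMIs of \cite{EG,EG2} are used: testing given delays and certifying sets of delays.

\subsection{Passivity for fixed delays}

\begin{theorem}\label{thm:fixed}
There is a pair $\tau^*$ of computable, incommensurate delays such that no algorithm decides whether a given admissible system is passive for $\tau^*$.
\end{theorem}

\begin{proof}
Let $j_1,j_2,\dots$ be a computable sequence that lists the halting set $\mathcal H\subset\{1,2,\dots\}$, each element infinitely often. Put $\varepsilon_j=1000^{-j}$, and define $\alpha$ by
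\[
a_{2l-1}=1000^{j_l},\qquad a_{2l}=1000^{j_l+j_{l+1}},\qquad l\geq1.
\]
Let $\tau^*=(\pi^2\alpha,\pi^2)$, and fix an ellipse containing it. For $j\ge1$, consider the test of modulus $2$ with $F(v)=[1-2\varepsilon_j,1-\varepsilon_j/2]$ if $n$ and $m$ are odd, and $F(v)=\emptyset$ otherwise. Let $\Sigma_j$ be the system of Proposition~\ref{prop:transfer} with $\bar n=\max\{n_*,(4/\varepsilon_j)^4\}$. We show that $\Sigma_j$ is passive for $\tau^*$ exactly if $j\notin\mathcal H$.

For $k\ge1$, the smaller of $a_k,a_{k+1}$ is some $1000^{j_l}$, and the other is at least $1000$ times as large. By \eqref{eq:Q}, the numbers $\big||Q(v_{k-1}\pm v_k)|-1\big|$ then lie in $[0.99\,\varepsilon_{j_l},1.01\,\varepsilon_{j_l}]$. For $k=2l-2\ge2$, we also have $0<Q(v_{k-1}+v_k)<1$. All $a_k$ are even, so $\beta v_{k-1}+\gamma v_k$ has two odd coordinates exactly if $\beta$ and $\gamma$ are odd.

If $j\in\mathcal H$, it follows that $Q(v)\in F(v)$ for infinitely many $v=v_{k-1}+v_k$. Hence $\tau^*\notin\cP$.

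Let $j\notin\mathcal H$, and let $v$ have odd coordinates, $n\ge\bar n$ and $|Q(v)|\le2$. In Lemma~\ref{lem:cf} we then have $|\beta\gamma|\in\{1,3,5,7\}$ and $k\ge1$, and $|Q(v)|$ is within $0.1$ of $|\beta\gamma|$. So $|\beta\gamma|=1$. Since $j_l\ne j$ for all $l$, we get $\dist(Q(v),F(v))\ge\varepsilon_j/4\ge n^{-1/4}$. For all other $v$ with $n\geq\bar n$, the distance is at least $1$. Thus $\tau^*\in\cD$.
\end{proof}

\subsection{Hierarchies of linear matrix inequalities}

If the coefficients of an LMI depend polynomially on the delays, then its set of feasible delays is semialgebraic by the Tarski--Seidenberg theorem \cite{BCR}. This applies to the LMI of \cite{EG} and to each level of the Bessel--Legendre hierarchy for linear systems in \cite{EG2}.

\begin{theorem}\label{thm:fat}
For every ellipse $\cE$ and every $0<\varepsilon<1$, there is an admissible system that is passive on a closed subset of $\cE$ of relative area at least $1-\varepsilon$, but not for any delays with $\tau_1/\tau_2\in\Q$. Every countable union of semialgebraic subsets of its passivity domain has area zero.
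\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:transfer} to the test $F(v)=\{0\}$ of modulus $1$. If $\alpha$ is rational, then $Q(v)=0$ for arbitrarily large $n$, so $\tau\notin\cP$. Since $\kappa>\frac12$, the system is passive for all $\tau\in\cE$ such that $\dist(n\alpha,\Z)\ge2n^{-5/4}$ for all $n\ge\bar n$. The remaining $\alpha\in(0,1]$ form a set of measure at most $4\sum_{n\ge\bar n}n^{-5/4}$, which tends to zero as $\bar n\to\infty$. Finally, $\cD$ has empty interior, and a semialgebraic set with empty interior has area zero.
\end{proof}

\subsection{One delay and robust positive realness}

The last result shows that, for positive realness, these phenomena require at least two delays and do not affect interior points. The reduction to bounded frequencies for $q=1$ follows the idea of the one-frequency case in \cite{COW}. Covering a delay by rational all-pass functions is an idea from stability analysis; see \cite{ZKT}.

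\begin{proposition}\label{prop:tame}
Let \eqref{eq:sys} have rational coefficients and any number of ports, and let it be exponentially stable for all delays.
\begin{itemize}
\item[\rm(a)] If $q=1$, then $\cP$ is a finite union of points and intervals.
\item[\rm(b)] For every $q$, an algorithm enumerates, from the coefficients, open rational boxes whose union is the interior of $\cP$ in $\R^q$.
\end{itemize}
\end{proposition}

\begin{proof}
Regard $G$ as a rational function of $(s,z)$. By stability for all delays, it has no pole with $s=\ii\omega$, $\omega>0$ and $z\in\T^q$. The set $\cU\subseteq(0,\infty)\times\T^q$ on which $G+G^*$ is not positive semi-definite is open and semialgebraic. We have $\tau\in\cP$ exactly if the curve $\omega\mapsto(\omega,e^{-\ii\omega\tau_1},\dots,e^{-\ii\omega\tau_q})$ avoids $\cU$.

(a) The case $\cU=\emptyset$ is trivial. If $\cU$ is unbounded, then cell decomposition \cite{BCR} gives a continuous semialgebraic curve $(\omega,z(\omega))\in\cU$ for large $\omega$. The function $z(\omega)$ has a limit, so $z(\omega)=e^{-\ii\theta(\omega)}$ with $\theta$ continuous and bounded. For every $\tau>0$, the function $\omega\tau-\theta(\omega)$ meets $2\pi\Z$. Hence $\cP=\emptyset$.

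If $\cU$ is nonempty and bounded, it contains a set $I\times\{z\}$ with an open interval $I$. Hence $\cP\subseteq(0,2\pi/|I|]$. The complement of $\cP$ in this interval is the projection of a bounded semianalytic subset of $\R^2$, and such a set has finitely many connected components \cite{BM}.

(b) For a rational box $\prod_j[a_j,b_j]$ and an integer $\ell\ge1$, let
\[
\Omega=7/\min_j(b_j-a_j),\qquad\rho=\Omega^2\max_jb_j^3/(12\ell^2).
\]
Consider only those choices for which $\prod_j[a_j-\rho,b_j]$ consists of positive, ordered delays. By Tarski's algorithm we can decide whether $\cU$ contains no point with $\omega\ge\Omega$, and no point with $\omega\le\Omega$ and
\[
z_j=\Big(\frac{2\ell-\ii\omega\theta_j}{2\ell+\ii\omega\theta_j}\Big)^{\ell},\qquad\theta_j\in[a_j,b_j],\quad j=1,\dots,q.
\]
Here $z_j=e^{-\ii\omega\theta_j'}$ with $\theta_j'=\frac{2\ell}\omega\arctan\frac{\omega\theta_j}{2\ell}\in[\theta_j-\rho,\theta_j]$. If the answer is yes, then $\prod_j(a_j,b_j-\rho)\subseteq\cP$ by the intermediate value theorem, and we output this box.

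Conversely, the answer is yes whenever $\prod_j[a_j-\rho,b_j]\subseteq\cP$, because for $\omega\ge\Omega$ the phases of the delays in this box cover $\T^q$. Every interior point of $\cP$ is therefore covered by taking a small box around it and a large $\ell$.
\end{proof}

\begin{remark}
The state dimension in our reductions is large and depends on the instance. Moreover, $\tau_2^*=\pi^2$ in Theorem~\ref{thm:fixed}. We make no claim of undecidability for bounded state dimension, or for given rational or algebraic delays.
\end{remark}

\section{Conclusion}

For pH systems with two delays, one port, rational coefficients and unrestricted state dimension, passivity domains realize all effectively closed sets up to computable homeomorphism, even under delay-independent exponential stability. Hence no algorithm decides whether such a domain is empty. Likewise, no hierarchy of LMIs with polynomial dependence on the delays exhausts all these domains, even up to null sets. Under the same stability assumption, positive realness that persists under small changes of the delays can always be certified. The decidability of passivity for given algebraic delays, and for bounded state dimension, is not settled here.

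\end{document}
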